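# The Memory Cost of Optimality in Weighted Limit Games with Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory optimal strategies need in weighted limit games whose vertices and weights may be hidden from the controller. For Büchi specifications on arenas with $n$ vertices, $m\ge n^2$ actions and weights up to $W$, the worst case is $(2^nW)^{\Theta(n)}$ until $W$ reaches $2^{m^{\Theta(n)}}$, and it is $2^{m^{\Theta(n)}}$ from there on. Thus, the best bound that is independent of the weights is doubly exponential, whereas it is polynomial under perfect information. If all weights are $1$, the worst case is $2^{\Theta(n^2)}$. All lower bounds hold for blind controllers.

## 1 Introduction

A synthesized controller should be correct, it should perform well, and it should be small enough to implement. The last two goals can conflict, as a controller that optimizes some quantity may have to record much of its past.

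Murano, Rubin, and Zimmermann [10] showed that there is little conflict in *weighted limit games*. Here, the controller must produce infinitely many play prefixes accepted by a given finite automaton, and she wants to minimize the largest weight accumulated between two successive ones. She can do so optimally with memory polynomial in the sizes of the arena and the automaton, however large the weights are. This result assumes that she sees the whole play. Its authors propose imperfect information as a direction for further work.

One might expect this extension to cost one exponential, for a subset construction. That is indeed the cost of *winning*: with a Büchi specification on $n$ vertices, $3^n$ memory states suffice. We show that playing *optimally* costs two exponentials.

Let $n$ be the number of vertices in the product of the arena and the automaton, $m$ the number of actions of the controller, and $W\ge1$ a bound on the weights. We prove the following.

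1. Optimal strategies can require $(2^nW)^{\Omega(n)}$ memory states. This holds for $m\ge n^2$ and every $W$ up to $2^{m^{\gamma n}}$, where $\gamma>0$ is a constant. It matches the upper bound obtained by storing one accumulated weight per vertex.
2. The dependence on $W$ then stops: for arbitrary nonnegative integer weights, $2^{(2nm)^{O(n)}}$ states suffice. For $m\ge n^2$, the first item shows that this is tight up to the constant in the topmost exponent.
3. If every edge has weight $1$, so that the controller just minimizes waiting time, she can still require $2^{\Omega(n^2)}$ states, with $O(n^2)$ actions. This is tight as well.

The lower bounds use a fixed automaton with two states, a controller who observes nothing, and an environment that makes a single choice at the start of the play. The doubly exponential bound is measured in the numbers of vertices and actions, in line with the weight-independent bounds of [10]. The games attaining it necessarily have weights with exponentially many bits.

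The weight-dependent upper bound is a routine combination of known constructions [5, 9, 13]. We include it because the weight-independent bound builds on its proof.

## 2 Definitions

We write $\mathbb N$ for the nonnegative integers and $|z|_a$ for the number of occurrences of a letter $a$ in a word $z$. The projection of a word to a set of letters is obtained by deleting all other letters. Vectors are compared componentwise. A number $p\ge 1$ is a *period* of an infinite word $a_0a_1\cdots$ if $a_{t+p}=a_t$ for all sufficiently large $t$.

**Arenas and Strategies.** An arena consists of:

- a finite set $V$ of vertices with an initial vertex $v_I$;
- a finite nonempty set $\Sigma$ of actions;
- edges $E\subseteq V\times\Sigma\times V$ with weights $w\colon E\to\mathbb N$, such that every vertex has an outgoing edge for every action;
- a coloring of $V$ and an observation function $\mathrm{obs}\colon V\to O$, with $O$ finite.

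In each step, Player 0 picks an action and Player 1 picks an edge with this action. A play is an infinite path $v_0a_0v_1a_1\cdots$ with $v_0=v_I$. A strategy, always for Player 0, is a map $\sigma\colon O^+\to\Sigma$. A play is consistent with $\sigma$ if $a_t=\sigma(\mathrm{obs}(v_0)\cdots\mathrm{obs}(v_t))$ for all $t$.

Perfect information is the case where $\mathrm{obs}$ is injective. The arena is *blind* if $|O|=1$. We identify strategies in a blind arena with words in $\Sigma^\omega$.

**Finite-state Strategies.** A finite-state strategy is given by a finite set $M$ of memory states, an initial state, an update function $M\times O\to M$ applied to each new observation, and a next-action function $O\times M\to\Sigma$. Its size is $|M|$.

**Remark 1.** In a blind arena, a strategy of size $s$ has a period of at most $s$.

## 3 Weighted Limit Games with Imperfect Information

A regular weighted limit game consists of an arena and a deterministic finite automaton (DFA) over its colors. Form their product, in which $(v,q)$ has the observation of $v$, and let $F$ be the set of product vertices with an accepting second component. The product has the same strategies as the original arena. Hence, from now on a *game* is an arena together with a set $F$ of vertices. Conversely, every such game is a limit game for a two-state DFA that checks the last color.

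Cut a play at each position $t>0$ with $v_t\in F$, and call the resulting paths *segments*. The value of the play is the supremum of the weights of its segments if it visits $F$ infinitely often, and $\infty$ otherwise. As weights are nonnegative, this is the value defined in [10].

The value $\mathrm{val}(\sigma)$ of a strategy is the supremum of the values of its consistent plays. A strategy is *optimal* if it has the least possible value, which is the *value of the game*. It is *winning* if all its consistent plays visit $F$ infinitely often.

**Theorem 1.**

1. *Every game with $n$ vertices, $m$ actions and weights at most $W$, where $W\ge1$, has an optimal strategy of size at most*
$$\min\bigl\{(5\cdot3^nW)^n,\ 2^{(2nm)^{O(n)}}\bigr\}.$$
2. *For all integers $n\ge1$, $g\ge2$ and $W\ge1$, there is a blind game with $O(n)$ vertices, $O(gn)$ actions and weights at most $W$ in which every optimal finite-state strategy has size at least*
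$$\bigl(2^n\cdot\min\{W,2^{g^n}\}\bigr)^n.$$

*All hidden constants are absolute.*

Let $\mu(n,m,W)$ be the least size that suffices for optimal strategies in all games with at most $n$ vertices, at most $m$ actions and weights at most $W$.

**Corollary 1.** *There is a constant $\gamma>0$ such that, for all sufficiently large $n$ and all $m\ge n^2$,*
$$\mu(n,m,W)=\begin{cases}(2^nW)^{\Theta(n)}&\text{if }1\le W\le2^{m^{\gamma n}},\\ 2^{m^{\Theta(n)}}&\text{if }W\ge2^{m^{\gamma n}}.\end{cases}$$

*Proof.* The upper bounds follow from Theorem 1.1. Let $C$ bound the constants in Theorem 1.2, and apply it with $n'=\lfloor n/C\rfloor$ and $g=\lfloor m/n\rfloor$. The resulting game has at most $n$ vertices and $m$ actions. For large $n$, we have $n'\ge n/(2C)$ and $g\ge m^{1/3}$, so $\gamma=1/(6C)$ works. ∎

We prove the upper bounds in Subsection 3.1 and the lower bound in Subsection 3.2.

### 3.1 Upper Bounds on the Memory

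Fix a game with $n$ vertices, $m$ actions and weights at most $W$. If its value is infinite, every strategy is optimal. So assume that it is finite.

A *load vector* is a map $x\colon V\to\mathbb N\cup\{-\infty\}$. Its support $\mathrm{supp}(x)$ consists of the vertices with a finite entry. For $v\in\mathrm{supp}(x)$, let $\hat x(v)=0$ if $v\in F$, and $\hat x(v)=x(v)$ otherwise. Given an action $a$ and an observation $o$, define
$$\delta(x,a,o)(v')=\max\{\hat x(v)+w(v,a,v')\mid v\in\mathrm{supp}(x),\ (v,a,v')\in E,\ \mathrm{obs}(v')=o\},$$
where $\max\emptyset=-\infty$.

Let $x_I$ be $0$ at $v_I$ and $-\infty$ elsewhere. Applying $\delta$ to $x_I$ along a sequence of actions and observations yields, for each $v$, the largest weight of the current segment among the compatible play prefixes ending in $v$. A segment that has just been completed still counts as current.

A *configuration* is a pair $(x,P)$ with $P\subseteq\mathrm{supp}(x)$. The set $P$ tracks the plays that owe a visit to $F$. The $(a,o)$-successor of $(x,P)$ is $(\delta(x,a,o),P')$, where $P'$ contains the $a$-successors of vertices in $P$ that have observation $o$ and are not in $F$.

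We write $(x,P)\le(x',P')$ if $x\le x'$ and $P\subseteq P'$. Taking $(a,o)$-successors preserves this order. A sequence of configurations is *bad* if none of its elements is less than or equal to a later one.

**Lemma 1.** *If some strategy has value at most $b\in\mathbb N$, then so does a strategy $\sigma'$ that stores a configuration containing the current load vector and has the following properties.*

1. *Every consistent play is divided into finite epochs, each of which traverses a bad sequence of successive configurations.*
2. *If all epochs have at most $L$ steps, then all segments have at most $2L$ edges.*
3. *If at most $\kappa$ different finite entries occur in the load vectors along consistent plays, then $\sigma'$ has size at most $(2\kappa+1)^n$.*

*Proof.* Let $\mathrm{val}(\sigma)\le b$. Let $S$ be the downward closure of the set of load vectors obtained from $x_I$ by following $\sigma$ against arbitrary observations. All entries of vectors in $S$ are at most $b$.

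For $x\in S$, let the *rank* of $(x,P)$ be the least number of steps within which Player 0 can force the second component to become empty while the first stays in $S$. Ranks are monotone, because she can play from a smaller configuration as she would from a larger one.

Ranks are also finite. By monotonicity, it suffices to consider a vector $x$ that is actually obtained by following $\sigma$. Continuing with $\sigma$ keeps the vector in $S$. If the second component could stay nonempty for arbitrarily long, König's Lemma would yield a play consistent with $\sigma$ that eventually avoids $F$. This contradicts $\mathrm{val}(\sigma)\le b$.

The strategy $\sigma'$ starts in $(x_I,\{v_I\})$. It always chooses an action for which all successor configurations have their vector in $S$ and a smaller rank. When a configuration $(x,\emptyset)$ is reached, the epoch ends, and the next one starts in $(x,\mathrm{supp}(x))$.

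Ranks strictly decrease within an epoch, so its configurations form a bad sequence. Every consistent play enters $F$ in every epoch, and all loads are at most $b$. This proves $\mathrm{val}(\sigma')\le b$ and the first two items. For the third, keep only the configurations that occur along consistent plays. In these, each vertex is either outside the support, or has one of $\kappa$ loads and is inside or outside of $P$. ∎

**Lemma 2.** *There is a winning strategy of size at most $3^n$ and an optimal strategy of size at most $(5\cdot3^nW)^n$.*

*Proof.* Replace all weights by $0$ and apply Lemma 1 with $b=0$. There are only $3^n$ configurations with entries in $\{0,-\infty\}$, so we obtain a winning strategy of size at most $3^n$ whose segments have at most $2\cdot3^n$ edges. Hence, the original game has a value $b\le2\cdot3^nW$. Apply Lemma 1 again, with this $b$ and $\kappa=b+1$. ∎

To remove $W$, we bound the length of epochs. In general, bad sequences of vectors can be very long even if their entries grow slowly [6]. Ours have more structure: every entry arises from an entry of the previous vector by adding one of a few nonnegative numbers.

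**Lemma 3.** *Let $I$, $D\subseteq\mathbb N$ and $\Lambda$ be nonempty sets of sizes $k$, $d$ and $q$. Let $(y_0,\lambda_0),\dots,(y_T,\lambda_T)$ be a sequence in $\mathbb N^I\times\Lambda$ such that*

- *for each $1\le t\le T$ there is a map $\pi_t\colon I\to I$ with $y_t(v)-y_{t-1}(\pi_t(v))\in D$ for all $v\in I$, and*
- *there are no $s<t$ with $\lambda_s=\lambda_t$ and $y_s\le y_t$.*

*Then $T<(4qk^k)^{(dk+1)^k}$.*

*Proof.* For $s\le t$, put $\pi_{s,t}=\pi_{s+1}\circ\dots\circ\pi_t$, which is the identity if $s=t$. It maps a coordinate at time $t$ to its ancestor at time $s$. The difference $y_t(v)-y_s(\pi_{s,t}(v))$ is a sum of $t-s$ elements of $D$. So it is nonnegative and lies in a set of at most $(t-s+1)^d$ numbers that depends only on $D$ and $t-s$.

Call the size of the image of $\pi_{s,t}$ the *width* of the interval $[s,t]$, and call $t-s$ its length. Define
$$L_k=1,\qquad N_r=qk^k(L_r+1)^{dk},\qquad L_{r-1}=L_r(N_r+1).$$
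We show by downward induction on $r$ that every interval of length $L_r$ has width at most $r$. This is trivial for $r=k$.

Assume it for some $r\ge1$, and suppose that $[s,t]$ has length $L_{r-1}$ and width at least $r$. Put $s_i=s+iL_r$. For $0\le i\le N_r$, let $J_i$ be the image of $\pi_{s_i,s_{i+1}}$. We have $|J_i|\le r$ by the induction hypothesis. On the other hand, $\pi_{s,s_i}(J_i)$ contains the image of $\pi_{s,t}$, which has at least $r$ elements. Hence,
$$\pi_{s,s_i}\text{ is injective on }J_i.\tag{1}$$

The *signature* of $i$ consists of the label $\lambda_{s_{i+1}}$, the map $\pi_{s,s_{i+1}}$, and the vector $e_i$ given by
$$e_i(v)=y_{s_{i+1}}(v)-y_{s_i}(\pi_{s_i,s_{i+1}}(v)).$$
There are at most $N_r$ signatures, so two indices $i<j$ have the same one.

Fix $v\in I$, and let $u=\pi_{s_i,s_{i+1}}(v)$ and $u'=\pi_{s_j,s_{j+1}}(v)$. Both $u$ and $\pi_{s_i,s_j}(u')$ belong to $J_i$. Their images under $\pi_{s,s_i}$ are $\pi_{s,s_{i+1}}(v)$ and $\pi_{s,s_{j+1}}(v)$, which are equal. By (1), we get $u=\pi_{s_i,s_j}(u')$ and therefore $y_{s_i}(u)\le y_{s_j}(u')$. It follows that
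$$y_{s_{i+1}}(v)=y_{s_i}(u)+e_i(v)\le y_{s_j}(u')+e_j(v)=y_{s_{j+1}}(v).$$
As $v$ was arbitrary and the labels agree, this contradicts the second assumption. The induction is complete.

No interval has width $0$, so $T<L_0$. Finally, let $A=2qk^k$. Then
$$A(L_{r-1}+1)\le A^2(L_r+1)^{dk+1}\le\bigl(A(L_r+1)\bigr)^{dk+1},$$
which gives $L_0<(2A)^{(dk+1)^k}$. ∎

*Proof of Theorem 1.1.* The first bound is Lemma 2. For the second, apply Lemma 1 with $b$ equal to the value of the game, and consider an epoch $(x_0,P_0),\dots,(x_T,P_T)$.

Let $I=V\cup\{*\}$. Put $y_t(*)=0$, $y_t(v)=\max\{x_t(v),0\}$ for $v\in V$, and $\lambda_t=(\mathrm{supp}(x_t),P_t)$. Let $D$ consist of $0$ and all edge weights. If $x_t(v')$ is finite and the maximum defining it is attained at some $v\notin F$, let $\pi_t(v')$ be such a $v$. Let $\pi_t$ map all other coordinates to $*$.

As the epoch is bad, Lemma 3 applies with $k=n+1$, $q=3^n$ and $d\le n^2m+1$. So all epochs have at most $L=2^{(2nm)^{O(n)}}$ steps. Consequently, every load that occurs is a sum of at most $2L$ elements of $D$. There are at most $\kappa=(2L+1)^d$ such sums, and $(2\kappa+1)^n=2^{(2nm)^{O(n)}}$. ∎

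### 3.2 Lower Bounds on the Memory

Our games are assembled from small components. A *monitor* is a complete deterministic automaton over $\Sigma$ whose transitions have weights in $\mathbb N$ and may be designated as *resets*. To evaluate it on $\alpha\in\Sigma^\omega$, cut its run after every reset and take the supremum of the weights of the pieces. If there are only finitely many resets, the value is $\infty$.

**Remark 2.** Monitors with $s$ states in total yield a blind game with $2s+1$ vertices and the same weights, in which $\mathrm{val}(\alpha)$ is the maximum of their values on $\alpha$.

Indeed, take two copies of each state, recording whether the last transition was a reset, and let $F$ contain the copies for which it was. From a fresh initial vertex, Player 1 answers an action $a$ by taking the initial $a$-transition of a monitor of his choice.

The next lemma compares successive parts of a word using a constant number of states. We extend functions $\Sigma\to\mathbb N$ additively to words.

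**Lemma 4.** *Let $\Delta\subseteq\Sigma$ and $f,f'\colon\Sigma\to\mathbb N$. There are two monitors with two states each, whose weights are values of $f$ and $f'$, with the following property. Suppose cutting $\alpha$ after every action from $\Delta$ yields infinitely many factors $z_1,z_2,\dots$, and let $z_0$ be the empty word. Then the maximum of the two values on $\alpha$ is*
$$\sup_{t\ge1}\ \bigl(f(z_{t-1})+f'(z_t)\bigr).$$

*Proof.* An action $a$ has weight $f(a)$ in the first state and $f'(a)$ in the second. Exactly the actions in $\Delta$ switch the state, and the resets are the switches from the second state to the first. Starting in the first state gives the pieces $z_1z_2,z_3z_4,\dots$. Starting in the second gives $z_1,z_2z_3,z_4z_5,\dots$. ∎

**Example 1.** Suppose Player 0 incurs $c-1$ units of cost in every phase. She may pay each unit now or defer it. Lemma 4 can enforce that the amount deferred in one phase, plus the amount paid immediately in the next, is at most $c$. Then the deferred amount drops by at most one per phase. Getting from a phase that defers everything to one that defers nothing thus takes $c$ phases.

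If she instead incurs $c-1$ coins of each denomination $1,c,\dots,c^{g-1}$, and the bound is $c^g$, it takes $c^g$ phases. We will use these phases to generate the coins of the next level.

**The construction.** Fix $n\ge1$ and positive integers $g_1,\dots,g_h$, and let $g_{h+1}=1$. Put
$$c_1=2^n+1,\qquad c_{j+1}=c_j^{g_j}\quad(1\le j\le h),\qquad b=c_{h+1}.$$
Every $c_j$ divides $b$.

For $1\le j\le h+1$, the set $\Sigma_j$ of actions of *level* $j$ contains $\mathsf{now}_{j,i}$, $\mathsf{later}_{j,i}$ and $\mathsf{end}_{j,i}$ for $0\le i<g_j$. Such an action $a$ has *index* $\mathrm{idx}(a)=i$. Let $\mathrm{nxt}(a)=(i+1)\bmod g_j$ for end actions, and $\mathrm{nxt}(a)=i$ otherwise. The set $\Sigma$ consists of the actions of all levels and auxiliary actions $\mathsf{tick}_1,\dots,\mathsf{tick}_n$.

We decompose a word $\alpha\in\Sigma^\omega$ in two ways.

- Its *$j$-blocks* are obtained by cutting its projection to $\Sigma_j$ after every end action.
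- For $j\le h$, its *$j$-phases* are obtained by cutting $\alpha$ itself after every action of level $j+1$.

A phase is *closing* if its last action is an end action. It is *opening* if it is the first phase or follows a closing one. Thus, the actions of a $(j+1)$-block correspond to successive $j$-phases, of which the first is opening and the last is closing. The amounts paid and deferred in a $j$-phase $z$ are
$$X_j(z)=\sum_{i<g_j}c_j^i\,|z|_{\mathsf{now}_{j,i}},\qquad Y_j(z)=\sum_{i<g_j}c_j^i\,|z|_{\mathsf{later}_{j,i}}.$$

Let $H$ be the set of end actions of level 1, let $T_0=\Sigma_1\setminus H$, and let $T_k=\{\mathsf{tick}_k\}$ for $1\le k\le n$. We call $\alpha$ *legal* if it satisfies the following conditions for all $0\le k<n$ and $1\le j\le h$.

- **(A$_k$)** The projection of $\alpha$ to $T_k\cup T_{k+1}\cup H$ is in $((T_kT_kT_{k+1})^+H)^\omega$.
- **(B$_j$)** There are infinitely many closing $j$-phases. The first action of level $j$ has index $0$. Every $j$-phase contains $\mathsf{end}_{j,g_j-1}$ exactly once, as its last action of level $j$. Opening $j$-phases satisfy $X_j=0$, and closing ones satisfy $Y_j=0$.
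- **(C$_j$)** In the projection of $\alpha$ to $\Sigma_j$, every action $a$ is followed by one with index $\mathrm{nxt}(a)$.
- **(D$_j$)** Successive $j$-phases $z,z'$ satisfy $Y_j(z)+X_j(z')\le c_{j+1}$.

**Lemma 5.** *There is a blind game with $O(n+h)$ vertices in which $\mathrm{val}(\alpha)\le b$ if and only if $\alpha$ is legal. Its weights are at most $b$. If all $g_j$ are $1$, they are at most $1$.*

*Proof.* We give $O(n+h)$ monitors of constant size and apply Remark 2.

Each (A$_k$) and each (B$_j$) is checked by a monitor with zero weights that enters a sink without resets upon a violation. For (A$_k$), it follows the displayed expression and resets on $H$. For (B$_j$), it resets at the end of every closing phase and stores four bits. One records whether an action of level $j$ has occurred yet. The others record whether the current phase is opening, whether it has contained some $\mathsf{later}_{j,i}$, and whether it has contained $\mathsf{end}_{j,g_j-1}$.

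These monitors have value $0$ if their condition holds and $\infty$ otherwise. For the remaining monitors, we may therefore assume (B$_j$).

Condition (C$_j$) is automatic if $g_j=1$. Otherwise, apply Lemma 4 twice with $\Delta=\Sigma_j$, using
$$(f,f')=(b-\mathrm{nxt},\ \mathrm{idx})\qquad\text{and}\qquad(f,f')=(\mathrm{nxt},\ b-\mathrm{idx})$$
on $\Sigma_j$, and weight zero on all other actions. These weights lie between $0$ and $b$, since $g_j\le c_{j+1}\le b$. All four monitors have value at most $b$ exactly if successive actions $a,a'$ of level $j$ satisfy both $\mathrm{idx}(a')\le\mathrm{nxt}(a)$ and $\mathrm{nxt}(a)\le\mathrm{idx}(a')$.

For (D$_j$), apply Lemma 4 with $\Delta=\Sigma_{j+1}$, $f=(b/c_{j+1})Y_j$ and $f'=(b/c_{j+1})X_j$. The term for $t=1$ is zero by (B$_j$). The nonzero weights are the integers $c_j^i\,b/c_{j+1}\le b$. They equal $1$ if all of $g_1,\dots,g_h$ are $1$. ∎

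**Lemma 6.** *There is a legal word.*

*Proof.* We insert the levels from the top down, maintaining that every $j$-block has exactly $c_j$ actions. Start with $(\mathsf{now}_{h+1,0}^{\,b-1}\,\mathsf{end}_{h+1,0})^\omega$.

Assume level $j+1$ is in place. Consider the $t$-th action of a $(j+1)$-block, where $1\le t\le c_{j+1}$. Write $c_{j+1}-t=\sum_{i<g_j}d_ic_j^i$ with $0\le d_i<c_j$. Directly before this action, insert the concatenation of the blocks
$$\mathsf{now}_{j,i}^{\,c_j-1-d_i}\ \mathsf{later}_{j,i}^{\,d_i}\ \mathsf{end}_{j,i}\qquad\text{for }i=0,\dots,g_j-1.$$
The resulting $j$-phase has $X_j=t-1$ and $Y_j=c_{j+1}-t$. Hence, (B$_j$) and (C$_j$) hold. The sum in (D$_j$) is $c_{j+1}$ within a $(j+1)$-block and $0$ across the boundary of two such blocks. These three conditions depend only on the projection to $\Sigma_j\cup\Sigma_{j+1}$, so later insertions preserve them.

Finally, every 1-block has exactly $2^n$ actions from $T_0$. After the $r$-th of them, insert $\mathsf{tick}_1\cdots\mathsf{tick}_\ell$, where $2^\ell$ is the largest power of two dividing $r$. This establishes all (A$_k$). ∎

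**Lemma 7.** *Every period of a legal word is at least $\prod_{j=2}^{h+1}(c_j-1)$.*

*Proof.* We first show by induction that every $j$-block has at least $c_j$ actions.

Cut the word after every action from $H$. By (A$_k$), each factor has twice as many actions from $T_k$ as from $T_{k+1}$, and at least one from $T_{k+1}$. So it has at least $2^n$ actions from $T_0$. Counting the end action, every 1-block has at least $c_1$ actions.

Assume the claim for $j\le h$. By (B$_j$) and (C$_j$), the projection of a $j$-phase $z$ to $\Sigma_j$ consists of one block for each index $0,\dots,g_j-1$. Thus,
$$X_j(z)+Y_j(z)\ge\sum_{i<g_j}(c_j-1)c_j^i=c_{j+1}-1.$$
Together with (D$_j$), this shows that successive phases $z,z'$ satisfy
$$Y_j(z')\ge c_{j+1}-1-X_j(z')\ge Y_j(z)-1.$$
An opening phase has $X_j=0$ and hence $Y_j\ge c_{j+1}-1$, whereas a closing phase has $Y_j=0$. So every $(j+1)$-block corresponds to at least $c_{j+1}$ phases, which proves the claim.

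Now let $\ell_j\ge1$ be the least distance between two occurrences of end actions of level $j$. Two successive end actions of level $j+1$ delimit at least $c_{j+1}$ many $j$-phases, each containing an end action of level $j$. Therefore, $\ell_{j+1}\ge(c_{j+1}-1)\ell_j$. As $\mathsf{end}_{h+1,0}$ occurs infinitely often, every period is at least $\ell_{h+1}$. ∎

*Proof of Theorem 1.2.* We may assume $W\le2^{g^n}$. Let $h=6n$ and $g_j=1$ for $j>n$. Choose $g_1,\dots,g_n\in\{1,\dots,g\}$ such that their product $G$ is maximal subject to the condition that $G=1$ or $c_1^G\le W$. Then $b=c_1^G$. The game of Lemma 5 has $O(n)$ vertices, $O(gn)$ actions and, in either case, weights at most $W$.

We claim that $b^2\ge W$. If $G=g^n$, then already $b\ge2^{g^n}\ge W$. Otherwise, increasing some $g_j<g$ with $j\le n$ by one gives a product $G'$ with $G<G'\le2G$. By maximality, $W<c_1^{G'}\le b^2$.

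As $b\ge3$, we have $(b-1)^2\ge b$. Together with $b-1\ge2^n$, this yields $(b-1)^5\ge2^nW$.

By Lemmas 5 and 6, the game has value at most $b$, so every optimal strategy is a legal word. We have $c_j=b$ for all $j>n$. Hence, by Lemma 7 and Remark 1, every optimal finite-state strategy has size at least $(b-1)^{5n}\ge(2^nW)^n$. ∎

Taking $g=2$ and $W=2^{2^n}$ gives games with $O(n)$ vertices and actions that require at least $2^{n2^n}$ memory states. Their large weights are essential, but their large action sets are not.

**Remark 3.** Every weight function on these games that has the same optimal strategies contains a weight with $\Omega(2^n)$ bits. Indeed, if its weights are at most $W'$, Lemma 2 gives $(2^nW')^{O(n)}\ge2^{n2^n}$.

**Remark 4.** Two actions and $O(n^2)$ vertices suffice to require $2^{n2^n}$ memory states. Duplicate actions until their number is a power of two, and replace every monitor state by a binary tree that decodes one action, with weights and resets on its last edges. Every period of a word of bits is also a period of the decoded word.

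## 4 Limit Games with Unit Weights

The previous construction relies on zero weights, which let a monitor wait indefinitely, and on charging different monitors differently for the same step. Neither is possible if all edges have weight $1$. Nevertheless, the bound $2^{O(n^2)}$ of Lemma 2 remains tight.

**Theorem 2.** *For every $n\ge1$, there is a blind game with $O(n)$ vertices and $O(n^2)$ actions, all of whose edges have weight $1$, in which every optimal finite-state strategy has size at least $2^{n^2}$.*

The idea is to store an $n$-bit number in the time at which a signal is sent. A deadline prevents the next signal from being late, but not from being early. So each number is sent twice, the second time complemented. One set of $n$ monitors checks the complements for $n$ numbers in turn, which stores $n^2$ bits with $O(n)$ states.

*Proof.* Let $K=2^n$, $N=2nK$ and $b=N-1$. An action consists of

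- a clock value in $\{0,\dots,n\}$,
- a label in $\{1,\dots,n\}\times\{+,-\}$, and
- an instruction in $\{\mathsf{none},\mathsf{keep},\mathsf{inc},\mathsf{wrap}\}$.

It is a *signal* if its instruction is not $\mathsf{none}$. Divide a word into *frames* of $K$ actions, at positions $0,\dots,K-1$, and group these into *sweeps* of $2n$ frames. The word is *well-formed* if the following hold in every sweep.

1. The clock value at position $p$ of a frame is the number of trailing ones in the binary expansion of $p$. In particular, it is $n$ exactly at the last position.
2. The frames have the labels $(1,+),(1,-),\dots,(n,+),(n,-)$, in this order. Every action carries the label of its frame, and every frame contains exactly one signal.
3. If the signal of frame $(j,+)$ is at position $d_j$, then that of frame $(j,-)$ is at position $K-1-d_j$.
4. Both of these signals are $\mathsf{keep}$ if $d_i<K-1$ for some $i<j$. Otherwise, both are $\mathsf{inc}$ if $d_j<K-1$, and both are $\mathsf{wrap}$ if $d_j=K-1$.

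Such a sweep *displays* the number $\sum_jd_jK^{j-1}$. Its instructions describe how the digits change when this number is incremented modulo $K^n$.

All transitions below have weight $1$. Well-formedness is checked by monitors that reset at every step until they detect a violation, and then enter a sink without resets.

For each $0\le i<n$, a monitor of constant size maintains bit $i$ of the current position, initially $0$. On a clock value greater than $i$, it requires the bit to be $1$ and clears it. On clock value $i$, it requires the bit to be $0$ and sets it. On smaller clock values, the bit is unchanged. Together, these monitors check Item 1. Each also remembers its bit of the position of a signal with sign $+$, and requires the opposite bit at the next signal. Given Items 1 and 2, this checks Item 3.

One further monitor with $O(n)$ states checks Items 2 and 4. It stores the current label and a constant number of flags. It recognizes both the end of a frame and the case $d_j=K-1$ by the clock value $n$.

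Next, we add a *timer* of constant size for each of the $2n$ labels. A timer resets at every step up to the first signal with its label. At each signal with its label, it resets, also resets during the next $r$ steps, and then does not reset until the next such signal. The number $r$ depends on the sign and the instruction:

| sign | $\mathsf{keep}$ | $\mathsf{inc}$ | $\mathsf{wrap}$ |
|---|---|---|---|
| $+$ | 1 | 2 | 1 |
| $-$ | 1 | 0 | special |

In the special case, the timer resets at every step until the next signal with its label. It enters a sink without resets unless that signal has clock value $n$.

Consider a well-formed word and two successive signals with the same label, at positions $p$ and $p'$ of their frames. They are $N+p'-p\ge3$ steps apart. Outside the special case, the piece of the timer's run that ends at the second signal has weight $N+p'-p-r$, and the other pieces between the signals have weight $1$. So the bound $b$ is respected exactly if
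$$p'\le p+r-1.$$

Let $d_j$ and $d_j'$ be the $j$-th digits in successive sweeps. The two timers for this digit impose the following constraints.

- After $\mathsf{keep}$, they require $d_j'\le d_j$ and $K-1-d_j'\le K-1-d_j$, that is, $d_j'=d_j$.
- After $\mathsf{inc}$, they require $d_j'\le d_j+1$ and $K-1-d_j'\le K-2-d_j$, that is, $d_j'=d_j+1$.
- After $\mathsf{wrap}$, the first constraint is vacuous since $d_j=K-1$, and the special case requires $d_j'=0$.

Apply Remark 2 to all these monitors. In the resulting game, a word has value at most $b$ if and only if it is well-formed and the displayed number increases by one modulo $K^n$ from each sweep to the next. Such words exist, so every optimal strategy is one of them.

If such a word has a period $s$, then it also has the period $sN$. Hence, late sweeps that are $s$ sweeps apart display the same number, and $K^n=2^{n^2}$ divides $s$. Remark 1 completes the proof. ∎

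## 5 Related Work

Weighted limit games are due to Murano, Rubin, and Zimmermann [10]. Under perfect information, they bound the memory by the product of the numbers of vertices, automaton states and accepting states, even for strategies that are optimal from all vertices at once. We are not aware of earlier bounds for optimal strategies in these games under imperfect information, apart from the exponential lower bound inherited from qualitative games.

Qualitative games with imperfect information are solved by subset constructions [4, 13]. The set $P$ in Subsection 3.1 is the breakpoint set of Miyano and Hayashi [9]. Storing a worst-case weight for each possible vertex, and comparing these vectors componentwise, is the approach of Degorre et al. [5] to energy games. There, weights have both signs, and the fixed initial credit problem is Ackermann-complete [11]. Hunter, Pérez, and Raskin [7] study window mean-payoff objectives under partial observation. General bounds on bad sequences [6] depend on the size of the entries, so they do not yield Lemma 3.

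A gap between winning and playing optimally is known for parity games with costs under perfect information. Weinert and Zimmermann [16] show that optimality can require exponential memory there, although positional strategies suffice to win.

Our monitors behave like the resources of the consumption games of Brázdil et al. [2], who prove a doubly exponential upper bound on minimal sufficient capacities. Their bound concerns a different quantity and depends on the weights. Also, resources do not inherit each other's values, as the entries of a load vector do. Without resets and inheritance, as in multi-weighted reachability games, cycles can simply be removed from plays [3].

Several of our arguments follow classical patterns. The levels in Subsection 3.2 are inspired by Stockmeyer's nested counters [15] and Lipton's repeated squaring [8], although a monitor can neither decrement nor test its accumulated weight. Lemma 3 combines a recurrence in the style of Rackoff [12] with an induction on image sizes familiar from finite semigroup theory (compare [14]). Transmitting information through the spacing of signals is familiar from timed automata [1].

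## 6 Conclusion

Under imperfect information, weighted limit games still have optimal finite-state strategies whose size is bounded independently of the weights. However, the best such bound is doubly exponential. For smaller weights and sufficiently many actions, storing one accumulated weight per vertex is optimal in the worst case, up to a constant factor in the number of memory bits. This remains true for unit weights.

Three questions remain. First, our lower bounds concern exact optimality, and we do not know whether singly exponential memory always suffices to come within a fixed factor of the value. Second, the doubly exponential bound uses hidden weights, and it may fail if Player 0 observes the weight of every step. Third, our bounds are tight for a fixed automaton. It is open whether automaton states are as expensive as arena vertices.
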